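# Gamma- and Poisson-Distributed Delays with a Gap as Exact Test Families for Robust Stability over Two Classes of Delay Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma and Poisson distributions with a gap are standard models of delay, although the true distribution is seldom known to have either form. We ask what stability under these models implies for other distributions. We consider linear time-invariant systems of any dimension, and delays with a given mean, a lower bound on the gap and a finite upper bound on the variance. A first Jensen-type inequality shows that stability for all generalized gamma convolutions meeting these constraints, lognormal delays among them, is equivalent to stability along one explicit closed curve. The curve consists of the constant delay and of gamma-distributed delays with a gap and a real shape parameter, and it is the smallest closed test set. A second inequality shows that the constant delay and the Poisson-distributed delays with a gap and an arbitrary step length test all infinitely divisible distributions under the same constraints. Both tests apply to stabilizing delays and give the exact variance margin by a frequency sweep. We also characterize all the distributions that each test covers.

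## 1 Introduction

Distributed delays arise in traffic flow, population dynamics and control over networks. The basic linear model is

$$\dot x(t)=Ax(t)+A_1\int_{[0,\infty)}x(t-\theta)\,\mu(d\theta),\tag{1}$$

where $A,A_1\in\mathbb R^{n\times n}$ and $\mu$ is a probability measure, called the *law* of the delay.

Much is known when $\mu$ is a gamma distribution shifted by a gap. The stability crossing curves were described in [15], and linear matrix inequality conditions were derived in [16]. Liu, Fridman, Johansson and Xia [13] improved these conditions by generalized Jensen inequalities, and also treated Poisson-distributed delays in discrete time. A further refinement appeared in [14]. The conditions of [13] allow the delay to be stabilizing, so that neither $A$ nor $A+A_1$ has to be Hurwitz. All these results assume that the form of the kernel is known.

Results for unknown kernels are more limited. Sufficient conditions for scalar equations were given in [2], [5], and approximations of the stability region from moments in [8]. Atay [3] compared distributed and constant delays near a Hopf bifurcation. Bernard and Crauste [6] proved that, for $n=1$, stability with the constant delay $\tau$ implies stability with every exponentially tailed law of mean $\tau$. For matrix systems the constant delay is no longer a sufficient test, as both examples below show. This suggests using the kernels of [13] as the tests.

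**Question 1.** Suppose that (1) is stable for all gamma-distributed delays with a given mean and with the gap and the variance in given ranges. For which other laws is it then stable? Which of the gamma-distributed delays actually have to be checked?

**Question 2.** What is the corresponding guarantee for Poisson-distributed delays with a gap?

To our knowledge, these questions have not been studied. We show that each family is an exact test for a classical class of laws. Throughout, the mean is fixed, the gap is bounded below and the variance is bounded above.

- Gamma laws with a gap and a real shape parameter test all *generalized gamma convolutions*. This class contains the lognormal, inverse Gaussian and Pareto laws, the Weibull laws of shape at most one, and every cascade of first-order lags [7]. One closed curve of laws suffices, and every closed test set contains it (Propositions 1 and 2).
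- Poisson laws with a gap and an arbitrary step length test all *infinitely divisible* laws. The analogous curve is not sufficient here, but it becomes so after a finite check on the constant-delay system (Proposition 3).
- For either test, an arbitrary law is covered if and only if its Fourier transform lies in an explicit planar set at each frequency (Proposition 4).

The main step is to replace a law, at one frequency, by a gamma or Poisson law with *the same transform at that frequency, the same mean, no smaller gap and no larger variance*. The idea of replacing the law at a fixed frequency appears in [6], where a two-point law preserves the cosine transform and increases the sine transform. Matching both parts exactly is what allows arbitrary matrices here.

Our other tools are classical. The inequalities are proved by the tangent method from the theory of Chebyshev systems [12]. The reduction to a curve is in the spirit of the edge theorem [4], although our characteristic function is not affine in the uncertainty. Generalized gamma convolutions were approximated by sums of several gamma variables in [9], whereas our reduction is exact and uses only one.

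Section 2 introduces the two classes and proves the first inequality, which Section 3 applies to stability. Sections 4 and 5 give the Poisson counterparts. Section 6 treats arbitrary laws, several delays and discrete time, and Section 7 concludes.

**Notations:** $\mathbb R^+=[0,\infty)$, and $\delta_y$ is the unit mass at $y$. The gap of a law $\mu$ on $\mathbb R^+$ is the left endpoint of its support. We write

$$\hat\mu(s)=\int e^{-s\theta}\mu(d\theta),\qquad \chi(s,z)=\det(sI-A-zA_1).$$

System (1) is *stable with* $\mu$ if $\chi(s,\hat\mu(s))\ne0$ for $\operatorname{Re}s\ge0$. This is the usual criterion for asymptotic stability. By the Paley–Wiener theorem it is equivalent to integrability of the fundamental matrix, without any assumption on the tail of $\mu$ [10, Chapter 3]. The system is *stable on* a set of laws if it is stable with each of them. Sets of laws carry the topology of weak convergence.

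## 2 A Jensen-type inequality for generalized gamma convolutions

This section puts the two classes of laws in a common form and proves the inequality for the first of them.

### 2.1 Two classes of delay distributions

Let $\mathcal I$ be the class of infinitely divisible laws on $\mathbb R^+$ with finite variance. Let $\mathcal T\subset\mathcal I$ be the class of generalized gamma convolutions with finite variance. These are the weak limits of laws of sums of independent gamma variables. Define

$$\Phi_\Gamma(z)=z-\log(1+z),\qquad \Phi_P(z)=z-1+e^{-z}.$$

Let $\mathcal M$ be the set of nonnegative measures $\nu$ on $(0,\infty)$ for which $m_k(\nu)=\int y^k\nu(dy)$ is finite for $k=1,2$.

We use the Thorin representation [7] and the Lévy–Khintchine representation [17] in the following form. The laws of mean $\tau$ in $\mathcal T$, respectively in $\mathcal I$, are exactly those with

$$\hat\mu(s)=\exp\Big(-\tau s+\int\Phi(sy)\,\nu(dy)\Big),\qquad \nu\in\mathcal M,\quad m_1(\nu)\le\tau,\tag{2}$$

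where $\Phi=\Phi_\Gamma$, respectively $\Phi=\Phi_P$. In both cases the gap is $\tau-m_1(\nu)$ and the variance is $m_2(\nu)$.

The choice $\nu=N\delta_T$ gives two families of laws with gap $h=\tau-NT$:

$$\hat\Gamma_{N,T}(s)=\frac{e^{-hs}}{(1+sT)^N},\qquad \hat P_{N,T}(s)=e^{-hs}e^{-N(1-e^{-sT})}.$$

The first is the shifted gamma law with shape $N$ and scale $T$. The second is the law of $h+TX$, where $X$ is Poisson with parameter $N$. We allow every real $N\ge0$, and $N=0$ gives the constant delay $\delta_\tau$.

From now on, fix $0\le h_0<\tau$ and $0<v<\infty$, and put $\Delta=\tau-h_0$. For $\mathcal C\in\{\mathcal T,\mathcal I\}$, let $\mathcal C(h_0,\tau,v)$ be the set of laws in $\mathcal C$ with gap at least $h_0$, mean $\tau$ and variance at most $v$. In terms of (2), the constraints are

$$m_1(\nu)\le\Delta,\qquad m_2(\nu)\le v.\tag{3}$$

The measure $N\delta_T$ satisfies (3) if and only if

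$$0\le N\le\bar N(T):=\min\{\Delta/T,\ v/T^2\}.\tag{4}$$

### 2.2 The inequality

**Theorem 1.** Let $\nu\in\mathcal M$ be nonzero, and let $s\ne0$ satisfy $\operatorname{Re}s\ge0$. Then there exist $N,T>0$ such that

$$N\Phi_\Gamma(sT)=\int\Phi_\Gamma(sy)\,\nu(dy),\qquad NT\le m_1(\nu),\qquad NT^2\le m_2(\nu).\tag{5}$$

Both inequalities are strict unless $\nu=N\delta_T$.

**Proof:** Put

$$\rho(y)=\frac{y}{|1+sy|^2},\qquad a(y)=\int_0^y\rho(t)\,dt,\qquad b(y)=\int_0^y t\rho(t)\,dt.$$

The derivative of $\Phi_\Gamma(sy)$ with respect to $y$ is $s^2y/(1+sy)$. Hence

$$\Phi_\Gamma(sy)=s^2\,[a(y)+\bar s\,b(y)].\tag{6}$$

Since $|1+sy|^2\ge1+|s|^2y^2$, we have $a(y)\le y^2/2$ and $b(y)\le y/|s|^2$. Thus $a$ and $b$ are $\nu$-integrable.

For $y>0$ we have $ab'-a'b=\rho\,(ya-b)>0$, so $b/a$ is strictly increasing. It tends to $0$ as $y\to0$, because $b<ya$. It tends to $\infty$ as $y\to\infty$, because $b$ grows linearly and $a$ logarithmically. Therefore there are unique $N,T>0$ with

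$$Na(T)=\int a\,d\nu,\qquad Nb(T)=\int b\,d\nu.\tag{7}$$

By (6), this gives the equality in (5).

Fix $k\in\{1,2\}$. Since $(ab'-a'b)(T)\neq0$, we can choose real $\alpha,\beta$ such that

$$q(y)=y^k-\alpha a(y)-\beta b(y)\quad\text{satisfies}\quad q(T)=q'(T)=0.\tag{8}$$

From (7) and $q(T)=0$ we obtain

$$m_k(\nu)-NT^k=\int q\,d\nu.\tag{9}$$

As $q(0)=q(T)=0$, Rolle's theorem gives $t_0\in(0,T)$ with $q'(t_0)=0$. Moreover,

$$\frac{q'(y)}{\rho(y)}=k\,y^{k-2}\big(1+2y\operatorname{Re}s+|s|^2y^2\big)-\alpha-\beta y$$

is strictly convex on $(0,\infty)$ for $k=1,2$, and it vanishes at $t_0$ and $T$. So $q'$ is positive on $(0,t_0)$, negative on $(t_0,T)$ and positive on $(T,\infty)$. It follows that $q(y)>0$ for all $y>0$ with $y\ne T$.

Now (9) gives $NT^k\le m_k(\nu)$. Equality forces $\nu$ to be concentrated at $T$, and its mass is then $N$ by (7). ∎

Substitution in (2) gives the following corollary. The cases $\nu=0$ and $s=0$ are covered by $N=0$.

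**Corollary 1.** For every $\mu\in\mathcal T$ and every $s$ with $\operatorname{Re}s\ge0$, there is a law $\Gamma_{N,T}$ with the same mean as $\mu$, no smaller gap and no larger variance, such that $\hat\Gamma_{N,T}(s)=\hat\mu(s)$.

**Remark 1.** The law $\Gamma_{N,T}$ depends on $s$, but not on $A$ or $A_1$. Every unstable characteristic root produced by $\mu$ is therefore produced, at exactly the same location, by such a gamma-distributed delay.

## 3 Robust stability analysis via gamma-distributed delays

We begin with a frequency-domain criterion that is valid for both classes. For $\omega\ge0$, define

$$L(\omega)=\Big\{\int\Phi(i\omega y)\,\nu(dy):\ \nu\text{ satisfies (3)}\Big\},\qquad f(\omega,\ell)=\chi\big(i\omega,e^{-i\omega\tau+\ell}\big).$$

The substitution $u=\omega y$ changes the bounds in (3) to $\omega\Delta$ and $\omega^2v$. Together with $|\Phi(iu)|\le u^2/2$, this gives

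$$L(\omega)\subset L(\omega')\subset(\omega'/\omega)^2L(\omega)\quad(0<\omega\le\omega'),\qquad |\ell|\le\omega^2v/2\quad(\ell\in L(\omega)).\tag{10}$$

The next lemma is the usual zero exclusion principle.

**Lemma 1.** System (1) is stable on $\mathcal C(h_0,\tau,v)$ if and only if it is stable with $\delta_\tau$ and $f(\omega,\ell)\ne0$ for all $\omega>0$ and $\ell\in L(\omega)$.

**Proof:** Necessity follows from (2). For sufficiency, let $\nu$ satisfy (3), and let $\mu_t$ be the law given by (2) with the measure $t\nu$, $0\le t\le1$. These laws belong to $\mathcal C(h_0,\tau,v)$, and $\mu_0=\delta_\tau$.

The function $\chi(s,\hat\mu_t(s))$ is jointly continuous for $\operatorname{Re}s\ge0$ and analytic in $s$ for $\operatorname{Re}s>0$. Its zeros in the closed half-plane satisfy $|s|\le\|A\|+\|A_1\|$. None of them lies on the imaginary axis, by the hypothesis, conjugate symmetry and $\chi(0,1)\ne0$. By the argument principle, their number does not depend on $t$. It is zero at $t=0$. ∎

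### 3.1 Stability result

In the rest of this section $\Phi=\Phi_\Gamma$. Taking $s=i$ in (6) gives

$$\Phi_\Gamma(iu)=-a(u)+ib(u),\qquad a(u)=\tfrac12\log(1+u^2),\qquad b(u)=u-\arctan u.$$

The ratio $b/a$ increases from $0$ to $\infty$. Hence the map

$$(N,u)\mapsto N\Phi(iu)\tag{11}$$

is a homeomorphism of $(0,\infty)^2$ onto the open quadrant $\{\operatorname{Re}\ell<0<\operatorname{Im}\ell\}$. By Theorem 1,

$$L(\omega)=\{N\Phi(i\omega T):\ T>0,\ 0\le N\le\bar N(T)\}.\tag{12}$$

Since $|\Phi(iu)|\le\min\{u^2/2,\,2u\}$, the point $\bar N(T)\Phi(i\omega T)$ tends to $0$ both as $T\to0$ and as $T\to\infty$. Thus $L(\omega)$ is compact. Also, the laws $\bar\Gamma_T:=\Gamma_{\bar N(T),T}$ tend to $\delta_\tau$ at both ends, so that

$$\mathcal E=\{\delta_\tau\}\cup\{\bar\Gamma_T:\ T>0\}$$

is a closed curve. Its members have gap $h_0$ for $T\le v/\Delta$ and variance $v$ for $T\ge v/\Delta$.

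**Proposition 1.** For any $A,A_1\in\mathbb R^{n\times n}$, the following are equivalent:

(i) system (1) is stable on $\mathcal T(h_0,\tau,v)$;

(ii) it is stable with every $\Gamma_{N,T}$ satisfying (4);

(iii) it is stable on $\mathcal E$.

**Proof:** The implications (i)⇒(ii)⇒(iii) follow by inclusion. Assume (iii), and let $\Omega$ be the set of $\omega\ge0$ for which $f(\omega,\cdot)$ has a zero in $L(\omega)$. By (10) and the compactness of $L(\omega)$, this set is closed. It does not contain $0$. By Lemma 1, it suffices to show that it is empty.

Otherwise, let $\omega_0=\min\Omega>0$, and let $\ell_0=N\Phi(i\omega_0T)$ be a corresponding zero, written as in (12). Condition (iii) excludes $N=0$ and $N=\bar N(T)$. With $u=\omega_0T$, we therefore have

$$0<Nu<\omega_0\Delta,\qquad Nu^2<\omega_0^2v.$$

These inequalities are strict and (11) is a homeomorphism. So some neighbourhood $U$ of $\ell_0$ lies in $L(\omega)$ for all $\omega$ near $\omega_0$.

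The entire function $f(\omega_0,\cdot)$ is not identically zero, because $f(\omega_0,0)\ne0$. By Hurwitz's theorem, $f(\omega,\cdot)$ has a zero in $U$ for all $\omega$ near $\omega_0$. This contradicts the minimality of $\omega_0$. ∎

The admissible variances can also be computed directly. Call a triple $(\omega,N,u)$ of positive numbers *critical* if

$$f\big(\omega,N\Phi(iu)\big)=0,\qquad Nu\le\omega\Delta.\tag{13}$$

Lemma 1 and (12) give the following result.

**Corollary 2.** Let (1) be stable with $\delta_\tau$. Then it is stable on $\mathcal T(h_0,\tau,v)$ if and only if $v<Nu^2/\omega^2$ for every critical triple. The variance margin is therefore

$$v^*=\inf\{Nu^2/\omega^2:\ (\omega,N,u)\text{ is critical}\},\qquad \inf\emptyset=\infty.\tag{14}$$

**Remark 2.** Formula (14) is a sweep over $0<\omega\le\|A\|+\|A_1\|$. At each frequency, one finds the roots $z$ of the polynomial $\chi(i\omega,\cdot)$ with $0<|z|<1$. For each of the finitely many values $\ell$ of $\log z+i\omega\tau$ with $0<\operatorname{Im}\ell<\omega\Delta$, one solves the monotone equation $b(u)/a(u)=-\operatorname{Im}\ell/\operatorname{Re}\ell$. Then $N=\operatorname{Im}\ell/b(u)$, and the triple is kept if $Nu\le\omega\Delta$.

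### 3.2 Minimality of the test set

A subset $\mathcal F$ of $\mathcal C(h_0,\tau,v)$ is a *test set* if every system (1), of any dimension, that is stable on $\mathcal F$ is stable on $\mathcal C(h_0,\tau,v)$. The next lemma constructs systems that separate one law from a family.

**Lemma 2.** Let $\mathcal F$ be a set of laws with uniformly bounded means, and let $\omega_0>0$. Let $K\subset\mathbb C$ be a nonempty compact set containing $\hat\mu(i\omega_0)$ for all $\mu\in\mathcal F$. Let $\mu_0$ be a law such that $\hat\mu_0(i\omega_0)$ lies in the unbounded component of $\mathbb C\setminus K$. Then some system (1) is stable on $\mathcal F$ and has, with $\mu_0$, a characteristic root with positive real part.

**Proof:** See Appendix A.

**Proposition 2.** A closed set $\mathcal F\subset\mathcal T(h_0,\tau,v)$ is a test set if and only if it contains $\mathcal E$.

**Proof:** Sufficiency is Proposition 1. Suppose that $\mathcal F$ does not contain $\mathcal E$. Since $\mathcal F$ is closed and $\bar\Gamma_T\to\delta_\tau$, it omits some $\mu_0=\bar\Gamma_{T_0}$. We may enlarge $\mathcal F$ by $\delta_\tau$.

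Choose $\omega>0$ with $\omega^2v<2$, so that $L(\omega)$ lies in the disc $|\ell|<1$. The set $\mathcal F$ is tight and closed, hence compact. Therefore $K=\{\hat\mu(i\omega):\mu\in\mathcal F\}$ is compact. Put $\ell_0=\bar N(T_0)\Phi(i\omega T_0)$.

We first show that $\hat\mu_0(i\omega)\notin K$. Let $\mu\in\mathcal T(h_0,\tau,v)$ satisfy $\hat\mu(i\omega)=\hat\mu_0(i\omega)$. The exponential is injective on the unit disc, so the measure $\nu$ of $\mu$ satisfies $\int\Phi(i\omega y)\,\nu(dy)=\ell_0$. As (11) is injective, the pair given by Theorem 1 at $s=i\omega$ is $(\bar N(T_0),T_0)$. By (3) and (4), one of the inequalities in (5) is an equality. Hence $\mu=\mu_0$, and so $\mu\notin\mathcal F$.

Next, $t\ell_0\notin L(\omega)$ for $t>1$, by (12) and the injectivity of (11). Follow this ray from $\ell_0$ to the circle $|\ell|=1$, then the circle to $\ell=1$, and then the real axis to $+\infty$. This path lies in the strip $|\operatorname{Im}\ell|<\pi$, where the exponential is injective. Its image under $\ell\mapsto e^{-i\omega\tau+\ell}$ therefore joins $\hat\mu_0(i\omega)$ to infinity without meeting $K$. By Lemma 2, $\mathcal F$ is not a test set. ∎

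**Remark 3.** The shape parameter in [13] is an integer. The laws $\Gamma_{N,T}$ that satisfy (4) with integer $N\geq0$ form a closed set, since their variance tends to zero as $T\to0$ or $N\to\infty$. This set does not contain $\mathcal E$. Thus integer shapes do not suffice in Proposition 1.

### 3.3 Example 1

Consider an oscillator with delayed position feedback,

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\ \kappa&0\end{bmatrix},\qquad 0<\kappa<1,\tag{15}$$

and let $h_0=0$. Here $\chi(s,z)=s^2+1-\kappa z$, and both $A$ and $A+A_1$ have imaginary eigenvalues. A constant delay $\tau$ is stabilizing [1] in the windows

$$\frac{2j\pi}{\sqrt{1-\kappa}}<\tau<\frac{(2j+1)\pi}{\sqrt{1+\kappa}},\qquad j=0,1,\dots$$

The only root of $\chi(i\omega,\cdot)$ is the real number $(1-\omega^2)/\kappa$. Every critical triple therefore satisfies

$$|1-\omega^2|\le\kappa,\qquad Nb(u)\in\omega\tau+\pi\mathbb Z.\tag{16}$$

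In the first window we would have $0<Nb(u)<Nu\le\omega\tau<\pi$, which contradicts (16). Hence $v^*=\infty$ there.

For the second window, fix $\tau\in(2\pi,3\pi)$ and let $\kappa$ be small. The function $u^2/b(u)$ has the minimum $c_\Gamma\approx4.350$ at $u_*\approx1.515$. By (16), $Nb(u)\ge\omega\tau-2\pi$, and so

$$Nu^2\ge c_\Gamma(\omega\tau-2\pi).$$

Equality holds for $u=u_*$ and $N=(\omega\tau-2\pi)/b(u_*)$. With these values, the equation in (13) holds if $\log\frac{\kappa}{1-\omega^2}=Na(u_*)$. This has a solution $\omega\in(\sqrt{1-\kappa},1)$ by the intermediate value theorem. The inequality in (13) holds because $u_*/b(u_*)<3$ and $\omega\tau-2\pi<\omega\tau/3$. All critical frequencies tend to $1$ as $\kappa\to0$, so

$$\lim_{\kappa\to0}v^*=c_\Gamma(\tau-2\pi).\tag{17}$$

For instance, if $\kappa$ is small enough, every lognormal delay with mean $5\pi/2$ and variance at most $6.8$ stabilizes (15). Some gamma-distributed delay with a gap, the same mean and variance below $6.9$ does not.

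## 4 A Jensen-type inequality for infinitely divisible laws

We now prove the Poisson counterpart of Theorem 1, on the imaginary axis. The convexity argument is not available, because $\Phi_P(iu)$ oscillates. We count zeros over one period instead, and then compare successive periods.

**Theorem 2.** Let $\nu\in\mathcal M$ be nonzero and let $\omega>0$. Then there exist $N>0$ and $0<T\le2\pi/\omega$ such that

$$N\Phi_P(i\omega T)=\int\Phi_P(i\omega y)\,\nu(dy),\qquad NT\le m_1(\nu),\qquad NT^2\le m_2(\nu).$$

**Proof:** By scaling, we may take $\omega=1$. Then $\Phi_P(iy)=-a(y)+ib(y)$, where now

$$a(y)=1-\cos y,\qquad b(y)=y-\sin y.$$

If $\int a\,d\nu=0$, then $\nu$ is concentrated on $\{2\pi,4\pi,\dots\}$. In that case $T=2\pi$ and $N=m_1(\nu)/(2\pi)$ have the required properties.

Assume that $\int a\,d\nu>0$. For $0<y<2\pi$,

$$(ab'-a'b)(y)=4\sin\tfrac y2\,\big(\sin\tfrac y2-\tfrac y2\cos\tfrac y2\big)>0,$$

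because $\sin r-r\cos r$ vanishes at $0$ and has the derivative $r\sin r$. Thus $b/a$ increases from $0$ to $\infty$ on $(0,2\pi)$, and (7) has a solution with $N>0$ and $T\in(0,2\pi)$.

For $k\in\{1,2\}$, define $q$ by (8). By (9), it suffices to prove that $q\ge0$ on $\mathbb R^+$. Rolle's theorem again gives a zero $t_0\in(0,T)$ of $q'$. We claim that

$$q'>0\text{ on }(0,t_0),\qquad q'<0\text{ on }(t_0,T),\qquad q'>0\text{ on }(T,2\pi).\tag{18}$$

Recall that a nonzero trigonometric polynomial of degree at most one has at most two zeros in $[0,2\pi)$, counted with multiplicity.

For $k=1$, the function $q'=1-\alpha\sin y-\beta(1-\cos y)$ is such a polynomial. Its zeros $t_0$ and $T$ are therefore simple and are the only ones. Since $q'(0)=1$, (18) follows.

For $k=2$, the function $q'=2y-\alpha\sin y-\beta(1-\cos y)$ vanishes at $0$, $t_0$ and $T$. Hence $q''=2-\alpha\cos y-\beta\sin y$ has zeros $t_1\in(0,t_0)$ and $t_2\in(t_0,T)$. These are simple and are the only ones in $[0,2\pi)$. Since $q'(2\pi)=4\pi>q'(T)$, the function $q''$ is positive on $(t_2,2\pi)$. It is then negative on $(t_1,t_2)$ and positive on $(0,t_1)$, which gives (18).

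By (18) and $q(0)=q(T)=0$, we have $q\ge0$ on $[0,2\pi]$. Finally, for $y\ge0$,

$$q(y+2\pi)-q(y)-q(2\pi)=(y+2\pi)^k-y^k-(2\pi)^k\ge0.$$

Induction over periods gives $q\ge0$ on $\mathbb R^+$. ∎

## 5 Robust stability analysis via Poisson-distributed delays

In this section $\Phi=\Phi_P$, and $a,b$ are as in Section 4. By Theorem 2, formula (12) remains valid, and $T$ may be restricted to $\omega T\le2\pi$. In particular, $L(\omega)$ is compact. The map (11) is now a homeomorphism of $(0,\infty)\times(0,2\pi)$ onto the open quadrant. Put $\bar P_T=P_{\bar N(T),T}$.

**Proposition 3.** For any $A,A_1\in\mathbb R^{n\times n}$, the following are equivalent:

(i) system (1) is stable on $\mathcal I(h_0,\tau,v)$;

(ii) it is stable with every $P_{N,T}$ satisfying (4);

(iii) it is stable with $\delta_\tau$ and with every $\bar P_T$, $T>0$, and

$$\chi(i\omega,e^{-i\omega\theta})\ne0\quad\text{whenever}\quad\omega>0,\quad 0\le\tau-\theta\le\min\Big\{\Delta,\frac{\omega v}{2\pi}\Big\}.\tag{19}$$

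Moreover, Corollary 2 holds for $\mathcal I(h_0,\tau,v)$, with $\Phi=\Phi_P$ and $0<u\le2\pi$ in (13).

**Proof:** The implication (i)⇒(ii) follows by inclusion. If $\omega T=2\pi$, then $\hat P_{N,T}(i\omega)=e^{-i\omega\theta}$ with $\theta=\tau-NT$. As $N$ ranges over (4), $\theta$ ranges over exactly the interval in (19). This proves (ii)⇒(iii).

Assume (iii), and define $\Omega$ as in the proof of Proposition 1. If $\Omega$ is nonempty, it has a least element $\omega_0>0$. Write a corresponding zero as $\ell_0=N\Phi(i\omega_0T)$, where $0\le N\le\bar N(T)$ and $\omega_0T\le2\pi$. The three parts of (iii) exclude $N=0$, $N=\bar N(T)$ and $\omega_0T=2\pi$, respectively.

Hence a neighbourhood of $\ell_0$ lies in $L(\omega)$ for all $\omega$ near $\omega_0$. As before, Hurwitz's theorem contradicts the minimality of $\omega_0$. So $\Omega$ is empty, and Lemma 1 gives (i). The last assertion follows from Lemma 1 and (12). ∎

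**Remark 4.** Condition (19) involves only the pairs $(\omega,\theta)$ at which the system with the constant delay $\theta\in[0,\tau]$ has the root $i\omega$. When the system is stable with $\delta_\tau$, there are finitely many such pairs, and they are found by standard methods [11].

The condition cannot be dropped. Fix $\omega>0$. The values at $i\omega$ of the transforms of $\delta_\tau$ and of all $\bar P_T$ form a compact subset $K$ of the closed unit disc. It meets the unit circle in a countable set, whereas the values $e^{-i\omega\theta}$ in (19) fill an arc. One of these values therefore lies in the unbounded component of $\mathbb C\setminus K$, and Lemma 2 applies.

### 5.1 Example 2

Consider (15) with $h_0=0$ in the first window, $0<\tau<\pi/\sqrt{1+\kappa}$. By Example 1, every law in $\mathcal T$ with mean $\tau$ is stabilizing. We now compute the margin over $\mathcal I$.

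Relation (16) still holds, and $0<Nb(u)\le2Nu\le2\omega\tau<\omega\tau+\pi$. Since $\omega\tau<\pi$, the critical triples are the solutions of

$$Nb(u)=\omega\tau,\qquad Na(u)=\log\frac{\kappa}{1-\omega^2},\qquad \omega<1,\qquad \pi\le u\le2\pi.$$

The last restriction is the inequality $Nu\le\omega\tau=Nb(u)$.

On $[\pi,2\pi]$ we have $a/b\le2/\pi$, so

$$\log\frac{\kappa}{1-\omega^2}-\frac{2\omega\tau}{\pi}\le0.$$

The left side is convex on $[0,1)$, negative at $0$ and unbounded above. It has a unique zero $\omega_*$, and thus $\omega\le\omega_*$.

The derivative of $b(u)/u^2$ has the sign of $\cos(u/2)$ on $(0,2\pi)$. Hence $u^2/b(u)\ge\pi$, with equality at $u=\pi$. It follows that $Nu^2/\omega^2\ge\pi\tau/\omega_*$, with equality for $u=\pi$ and $\omega=\omega_*$. Therefore

$$v^*=\frac{\pi\tau}{\omega_*},\qquad\text{where}\quad 1-\omega_*^2=\kappa\,e^{-2\omega_*\tau/\pi}.$$

For $\kappa=1/2$ and $\tau=\pi/2$ we obtain $\omega_*\approx0.892$ and $v^*\approx5.53$. Stability is first lost with the Poisson law that has zero gap, $N\approx0.446$ and $T\approx3.52$. In particular, the gamma test does not cover all of $\mathcal I(h_0,\tau,v)$.

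In the second window, the argument of Example 1 with $u_*=\pi$ gives (17) with $\pi$ in place of $c_\Gamma$.

## 6 Arbitrary laws, several delays and discrete time

We now complete the answers to Questions 1 and 2. For either class, let $D(\omega)=\exp L(\omega)$, with $L(\omega)$ given explicitly by (12). Let $\widetilde D(\omega)$ be the union of $D(\omega)$ and the bounded components of its complement.

**Proposition 4.** Let $\mathcal C\in\{\mathcal T,\mathcal I\}$, and let $\mu_0$ be any law on $\mathbb R^+$. The following are equivalent:

(i) every system (1), of any dimension, that is stable on $\mathcal C(h_0,\tau,v)$ is stable with $\mu_0$;

(ii) $e^{i\omega\tau}\hat\mu_0(i\omega)\in\widetilde D(\omega)$ for all $\omega>0$.

**Proof:** See Appendix B.

For $\mathcal C=\mathcal I$, only a bounded band of frequencies matters. Indeed, if $\omega\ge2\pi/\min\{\Delta,\sqrt v\}$, the values in (19) fill the unit circle, and $\widetilde D(\omega)$ is the whole closed unit disc.

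**Remark 5.** Suppose that (1) has several delayed terms $A_j\int x(t-\theta)\mu_j(d\theta)$, whose laws range independently over sets $\mathcal C_j(h_j,\tau_j,v_j)$ of either type. Theorems 1 and 2 can be applied to each $\mu_j$ at the same frequency. The proof of Lemma 1 applies with all the measures $\nu_j$ multiplied by $t$. Hence robust stability is equivalent to stability for all combinations of admissible gamma and Poisson laws. If an input $Bw$ and an output $Cx$ are added, the worst-case $H_\infty$ norm is also the same over the two sets, since the transfer matrices take the same values at each frequency.

**Remark 6.** Consider the discrete-time system

$$x(k+1)=Ax(k)+A_1\sum_{j=0}^\infty p(j)\,x(k-j-r),\qquad p(j)=\int\frac{e^{-\lambda}\lambda^j}{j!}\,\mu(d\lambda),$$

with an integer gap $r\ge0$. A point mass $\mu$ gives the Poisson model of [13], and a general $\mu$ makes its intensity random. Stability means that

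$$\det\big(I-wA-w^{r+1}\hat\mu(1-w)A_1\big)\ne0\qquad\text{for }|w|\le1.$$

Since $\operatorname{Re}(1-w)\ge0$, Corollary 1 applies. The system is therefore stable for all $\mu\in\mathcal T(h_0,\tau,v)$ if and only if it is stable for all $\mu=\Gamma_{N,T}$ satisfying (4). For these, $p$ is the convolution of a Poisson law and a negative binomial law.

## 7 Conclusions

Under a fixed mean and bounds on the gap and the variance, gamma laws with a gap and a real shape parameter decide robust stability over all generalized gamma convolutions. Poisson laws with a gap and an arbitrary step length decide it over all infinitely divisible laws. Both results hold in every dimension and include stabilizing delays. The test families are infinite, and for the gamma test Proposition 2 shows that this is unavoidable. Time-varying delay distributions are outside the scope of the method and remain to be studied.

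## Appendix A

**Proof of Lemma 2.** Put $z_0=\hat\mu_0(i\omega_0)$ and choose $c\in K$. Let $U$ be the unbounded component of $\mathbb C\setminus K$. The set

$$O=\{1/(z-c):\ z\in U\}\cup\{0\}$$

is open and connected.

Join $0$ to $1/(z_0-c)$ by a simple polygonal arc in $O$, and take a bounded simply connected neighbourhood of this arc in $O$. By the Riemann mapping theorem, there is a conformal map $\varphi$ of the unit disc onto this neighbourhood with $\varphi(0)=1/(z_0-c)$ and $\varphi(r)=0$ for some $r\in(0,1)$.

Approximate $\varphi(r\zeta)$ on $|\zeta|\le1$ by a Taylor polynomial, and correct the value at $\zeta=1$ by a small multiple of $\zeta$. This gives a polynomial $Q$ that maps the closed unit disc into $O$, with $Q(0)=1/(z_0-c)$ and $Q(1)=0$. The function

$$g(p)=Q\Big(\frac{p-1}{p+1}\Big)$$

is strictly proper, and its only pole is $-1$. Write $g(p)=C(pI-F)^{-1}B$ with complex matrices, where $F$ is a Hurwitz matrix of size $m$. By the definition of $O$ and compactness, there is $\eta>0$ such that

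$$|1-(z-c)g(p)|\ge\eta\qquad(z\in K,\ \operatorname{Re}p\ge0).\tag{20}$$

For $\varepsilon>0$, set

$$A=i\omega_0I+\varepsilon(F-cBC),\qquad A_1=\varepsilon BC.$$

With $s=i\omega_0+\varepsilon p$, we have

$$\chi(s,\hat\mu(s))=\varepsilon^m\det(pI-F)\,\big[1-(\hat\mu(s)-c)g(p)\big].\tag{21}$$

Let $\mu\in\mathcal F$ and $\operatorname{Re}p\ge0$. Choose $R$ such that $(1+|c|)|g(p)|<1$ for $|p|>R$. Then (21) is nonzero for $|p|>R$. For $|p|\le R$ we have $|\hat\mu(s)-\hat\mu(i\omega_0)|\le\varepsilon RM$, where $M$ bounds the means. By (20), expression (21) is nonzero there as well, once $\varepsilon$ is below a threshold independent of $\mu$. Thus the system is stable on $\mathcal F$.

For $\mu=\mu_0$, the bracket in (21) converges to $1-(z_0-c)g(p)$ as $\varepsilon\to0$, locally uniformly in $\operatorname{Re}p>0$. The limit vanishes at $p=1$ and is not identically zero. By Hurwitz's theorem, (21) has a zero with $\operatorname{Re}s>0$ for all small $\varepsilon$.

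Finally, replace each $X\in\{A,A_1\}$ by the real matrix

$$\begin{bmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{bmatrix}.$$

It is similar to $\operatorname{diag}(X,\bar X)$ by a transformation independent of $X$. The characteristic roots of the real system are therefore those found above and their conjugates. ∎

## Appendix B

**Proof of Proposition 4.** If (ii) fails at $\omega_0$, then Lemma 2 with $K=e^{-i\omega_0\tau}D(\omega_0)$ shows that (i) fails.

Assume (ii), and let the system be stable on $\mathcal C(h_0,\tau,v)$. Define the polynomials

$$F_\omega(\zeta)=\frac{\chi(i\omega,e^{-i\omega\tau}\zeta)}{\chi(i\omega,e^{-i\omega\tau})},\qquad\omega\ge0.$$

They depend continuously on $\omega$, satisfy $F_\omega(1)=1$ and have no zeros in $D(\omega)$. As $\omega\to\infty$, they tend to $1$ uniformly on the closed unit disc, which contains every $\widetilde D(\omega)$.

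We first claim that $F_\omega$ has no zeros in $\widetilde D(\omega_0)$ when $\omega\ge\omega_0>0$. By (10), it has none in $D(\omega_0)$. Let $U$ be a bounded component of $\mathbb C\setminus D(\omega_0)$, so that $\partial U\subset D(\omega_0)$. Consider the set of $\omega\in[\omega_0,\infty)$ for which $F_\omega$ has a zero in $U$. It is relatively open by Hurwitz's theorem. It is closed because $\bar U$ is compact and no zero lies on $\partial U$. It omits all large $\omega$, so it is empty. This proves the claim.

Now put $\zeta(\omega)=e^{i\omega\tau}\hat\mu_0(i\omega)$ and

$$H(t,\omega)=F_{\omega+t}\big(\zeta(\omega)\big),\qquad t,\omega\ge0.$$

We have $H(t,0)=1$, and $H\to1$ as $t+\omega\to\infty$. By (ii) and the claim, $H$ never vanishes. Thus $H$ contracts the closed curve $\omega\mapsto H(0,\omega)$, $0\le\omega\le\infty$, to a point in $\mathbb C\setminus\{0\}$.

The function

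$$G(s)=\frac{\chi(s,\hat\mu_0(s))}{\chi(s,e^{-s\tau})}$$

is analytic for $\operatorname{Re}s>0$, is continuous for $\operatorname{Re}s\ge0$, and tends to $1$ at infinity. For $\omega\ge0$ we have $G(i\omega)=H(0,\omega)$ and $G(-i\omega)=\overline{G(i\omega)}$. Hence $G$ does not vanish on the imaginary axis and has winding number zero along it. By the argument principle, $G$ has no zeros with $\operatorname{Re}s\ge0$. The system is therefore stable with $\mu_0$. ∎

## References

[1] C. Abdallah, P. Dorato, J. Benitez-Read, and R. Byrne. Delayed positive feedback can stabilize oscillatory systems. In *Proceedings of the American Control Conference*, 1993.

[2] R. F. V. Anderson. Geometric and probabilistic stability criteria for delay systems. *Mathematical Biosciences*, 105:81–96, 1991.

[3] F. M. Atay. Delayed feedback control near Hopf bifurcation. *Discrete and Continuous Dynamical Systems S*, 1:197–205, 2008.

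[4] A. C. Bartlett, C. V. Hollot, and L. Huang. Root locations of an entire polytope of polynomials: it suffices to check the edges. *Mathematics of Control, Signals, and Systems*, 1:61–71, 1988.

[5] S. Bernard, J. Bélair, and M. C. Mackey. Sufficient conditions for stability of linear differential equations with distributed delay. *Discrete and Continuous Dynamical Systems B*, 1:233–256, 2001.

[6] S. Bernard and F. Crauste. Optimal linear stability condition for scalar differential equations with distributed delay. *Discrete and Continuous Dynamical Systems B*, 20, 2015. arXiv:1405.7333.

[7] L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76, Springer, 1992.

[8] S. A. Campbell and R. Jessop. Approximating the stability region for a differential equation with a distributed delay. *Mathematical Modelling of Natural Phenomena*, 4(2):1–27, 2009.

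[9] E. Furman, D. Hackmann, and A. Kuznetsov. On log-normal convolutions: an analytical-numerical method with applications to economic capital determination. *Insurance: Mathematics and Economics*, 90:120–134, 2020.

[10] G. Gripenberg, S.-O. Londen, and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[11] K. Gu, V. L. Kharitonov, and J. Chen. *Stability of Time-Delay Systems*. Birkhäuser, 2003.

[12] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[13] K. Liu, E. Fridman, K. H. Johansson, and Y. Xia. Generalized Jensen inequalities with application to stability analysis of systems with distributed delays over infinite time-horizons. *Automatica*, 69:222–231, 2016.

[14] K. Liu, A. Seuret, Y. Xia, F. Gouaisbaut, and Y. Ariba. Bessel–Laguerre inequality and its application to systems with infinite distributed delays. *Automatica*, 109, 2019.

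[15] C.-I. Morărescu, S.-I. Niculescu, and K. Gu. Stability crossing curves of shifted gamma-distributed delay systems. *SIAM Journal on Applied Dynamical Systems*, 6:475–493, 2007.

[16] O. Solomon and E. Fridman. New stability conditions for systems with distributed delays. *Automatica*, 49:3467–3475, 2013.

[17] F. W. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.
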